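# A short proof of bearing equivalence for acyclic leader-first-follower formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Sun, Zhao and Zelazo that formations over acyclic leader-first-follower graphs are bearing equivalent in every dimension $d\ge2$. After a translation and a scaling are subtracted from a null vector of the bearing Laplacian, one inner product at one vertex shows that nothing remains. No block triangular form, rank computation or eigenvalue is needed. The same proof allows the leader to have out-going edges, provided that every directed cycle passes through the leader. An example shows that arbitrary cycles cannot be allowed.

## 1. Introduction

In bearing-based formation control, a target shape is prescribed by the directions between neighboring agents. For undirected graphs, bearing rigidity theory decides when these directions fix the shape up to translation and scale (Zhao and Zelazo, 2016a). For directed graphs, the standard linear control law may have unwanted equilibria even when the target is rigid (Zhao and Zelazo, 2015). A formation is called *bearing equivalent* when the only equilibria are its translated and scaled copies.

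Sun et al. (2023, Theorem 3) showed that formations over acyclic leader-first-follower (LFF) graphs have this property. They refer to the block triangular form of the bearing Laplacian and omit the details. In full, that argument has four steps:

1. Order the vertices so that the Laplacian is block triangular.
2. Find the ranks of the diagonal blocks from a lemma on sums of projections.
3. Bound the rank of the whole matrix by those of its diagonal blocks.
4. Compare the resulting nullity with the dimension of the space of translations and scalings.

A recent count of this kind, for a length-weighted bearing matrix, appears in arXiv:2612.32482 (2026, Corollary 4). The other known route adds one agent at a time and inverts a sum of projections at each step; see Trinh et al. (2019), Sun et al. (2023, Proposition 5) and Shi and Zelazo (2025, Lemma 5 and Proposition 1). Zhang et al. (2024) develop related constructions for hierarchical frameworks.

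In this note, we examine one null vector at one vertex. The ordering, the rank bound and the dimension count disappear, and no inverse or induction over subformations replaces them. The ingredients are familiar. Fixing two agents to remove translation and scale is standard (Zhao and Zelazo, 2016b; Trinh et al., 2019). The sum of squares we use is the usual reason that a sum of projections is definite, and the choice of vertex is in the style of a discrete maximum principle. The contribution is to show that these alone prove the theorem, in a few lines from the definitions.

Section 2 fixes notation. Section 3 recalls bearing equivalence and, for completeness, verifies the general algebraic criterion of Sun et al. Section 4 contains the short proof, followed by the converse for acyclic graphs. Section 5 discusses cycles, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

Throughout, $n\ge2$ and $d\ge2$. A vector $x\in\mathbb R^{dn}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$. For nonzero $e\in\mathbb R^d$, let $P_e=I_d-ee^{\mathrm T}/\|e\|^2$ be the orthogonal projection onto $e^\perp$. Thus $v^{\mathrm T}P_ev=\|P_ev\|^2$, and $P_ev=0$ exactly when $v$ is a multiple of $e$.

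### 2.2 Preliminaries on graphs and bearing rigidity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, and put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. A *formation* $\mathcal G(p)$ places vertex $i$ at $p_i\in\mathbb R^d$, with $e_{ij}=p_j-p_i\ne0$ on every edge. We write $P_{ij}$ for $P_{e_{ij}}$.

The *bearing rigidity matrix* $R_B$ is the Jacobian of the bearings $e_{ij}/\|e_{ij}\|$ with respect to $p$. The derivative of $e\mapsto e/\|e\|$ is $P_e/\|e\|$, so

$$
(R_Bx)_{ij}=\frac{P_{ij}(x_j-x_i)}{\|e_{ij}\|},\qquad (i,j)\in\mathcal E. \tag{1}
$$

A *trivial motion* is a vector with blocks $x_i=a+sp_i$, where $a\in\mathbb R^d$ and $s\in\mathbb R$. These vectors form the space $\mathcal T=\operatorname{span}\{\mathbf 1\otimes I_d,p\}$.

## 3. Notion of bearing equivalence

For a target $\mathcal G(p)$, the control law of Zhao and Zelazo (2015) is $\dot x=-L_Bx$, where the *bearing Laplacian* $L_B$ is given by

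$$
(L_Bx)_i=\sum_{j\in\mathcal N_i}P_{ij}(x_i-x_j),\qquad i\in\mathcal V. \tag{2}
$$

**Definition 1** (Bearing equivalence; Sun et al., 2023). The formation $\mathcal G(p)$ is *bearing equivalent* if $\operatorname{Null}(R_B)=\operatorname{Null}(L_B)=\mathcal T$.

A trivial motion has $x_j-x_i=se_{ij}$, so it makes (1) vanish. If (1) vanishes, so does every summand of (2). This gives the known inclusions (Zhao and Zelazo, 2015, Theorem 4)

$$
\mathcal T\subseteq\operatorname{Null}(R_B)\subseteq\operatorname{Null}(L_B). \tag{3}
$$

### 3.1 An algebraic criterion

This subsection follows the reasoning of Sun et al. and is not used later. Define

$$
(\tilde R_Bx)_{ij}=P_{ij}(x_j-x_i),\qquad (\tilde J_B^{\mathrm T}w)_i=-\sum_{j\in\mathcal N_i}P_{ij}w_{ij},
$$

so that $L_B=\tilde J_B^{\mathrm T}\tilde R_B$. This is their factorization, with $J$ retaining the tail entries of the incidence matrix, as (2) requires.

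**Theorem 1** (Sun et al., 2023, Theorem 2). *For any directed formation, $\operatorname{Null}(L_B)=\mathcal T$ if and only if $\operatorname{Null}(R_B)=\mathcal T$ and $\operatorname{Null}(\tilde J_B^{\mathrm T})\cap\operatorname{Range}(\tilde R_B)=\{0\}$.*

*Proof.* The first condition is equality in the first inclusion of (3). The intersection in the second condition is $\{\tilde R_Bx:L_Bx=0\}$. Since $\tilde R_B$ and $R_B$ have the same null space, this set is $\{0\}$ exactly when the second inclusion is an equality. ∎

## 4. Bearing equivalence in directed acyclic graphs

### 4.1 Leader-first-follower formations

**Definition 2** (LFF formation). A formation over a directed acyclic graph is *leader-first-follower* if it has two vertices, labeled $1$ and $2$, such that

- (i) $\mathcal N_1=\emptyset$ (the leader);
- (ii) $\mathcal N_2=\{1\}$ (the first follower);
- (iii) every other vertex has two out-going edges that are not parallel.

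Condition (iii) permits any number of further out-going edges, parallel or not. The positions need not be generic.

**Theorem 2** (Sun et al., 2023, Theorem 3). *Every acyclic LFF formation in $\mathbb R^d$, $d\ge2$, is bearing equivalent.*

*Proof.* By (3), it suffices to show that each $x$ with $L_Bx=0$ is trivial. At vertex $2$, equation (2) reads $P_{21}(x_2-x_1)=0$, so $x_2-x_1=s(p_2-p_1)$ for some $s\in\mathbb R$. Subtract a trivial motion by setting

$$
y_i=x_i-x_1-s(p_i-p_1).
$$

Then $L_By=0$ and $y_1=y_2=0$.

Suppose $y\ne0$. Some vertex $i$ has $y_i\ne0$ and $y_j=0$ for all $j\in\mathcal N_i$, since otherwise we could follow edges forever through vertices where $y$ is nonzero and would find a cycle. At this vertex,

$$
0=y_i^{\mathrm T}(L_By)_i=\sum_{j\in\mathcal N_i}\|P_{ij}y_i\|^2 .
$$

So every edge leaving $i$ is parallel to $y_i$. As $i\ne1,2$, this contradicts (iii). Hence $y=0$, and $x$ is trivial. ∎

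In words, once the leader and the first follower are held fixed, every displaced agent must see another displaced agent. This cannot happen without a cycle.

### 4.2 Necessity of the LFF conditions

The converse also follows directly from (2). It covers the obstructions listed in Sun et al. (2023, Proposition 2): two vertices without out-going edges, or two vertices whose out-going edges each lie along a single line. No novelty is claimed for the statement.

**Proposition 1.** *A bearing equivalent formation over a directed acyclic graph is LFF.*

*Proof.* Let $K_i=\{v\in\mathbb R^d:P_{ij}v=0\text{ for all }j\in\mathcal N_i\}$. Its dimension is $d$ if $i$ has no out-going edge, $0$ if $i$ has two non-parallel ones, and $1$ otherwise. By (2), $(L_Bx)_i$ is orthogonal to $K_i$ for every $x$. Since $L_B$ is square,

$$
\sum_i\dim K_i\le dn-\operatorname{rank}(L_B)=\dim\mathcal T\le d+1. \tag{4}
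$$

By acyclicity, some vertex, labeled $1$, has $\mathcal N_1=\emptyset$. The graph with this vertex deleted is also acyclic, so another vertex, labeled $2$, has $\mathcal N_2\subseteq\{1\}$. Thus $\dim K_1=d$ and $\dim K_2\ge1$. Now (4) forces $\dim K_2=1$ and $K_i=\{0\}$ for $i\ne1,2$. As $d\ge2$, these give (ii) and (iii). ∎

## 5. Bearing equivalence in directed graphs containing cycles

### 5.1 A sufficient condition

The proof of Theorem 2 never uses (i), and it uses acyclicity only among the vertices where $y$ is nonzero. It therefore proves slightly more.

**Proposition 2.** *If a directed formation satisfies (ii) and (iii), and every directed cycle passes through vertex $1$, then it is bearing equivalent.*

*Proof.* Repeat the proof of Theorem 2. Since $y_1=0$, there is still no cycle among the vertices where $y$ is nonzero. ∎

This statement concerns equilibria only and makes no claim about their stability.

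### 5.2 Examples

In both examples, the positions are distinct and no three are collinear.

**Example 1.** Take four agents with edges $(2,1)$, $(3,1)$, $(3,2)$, $(4,2)$, $(4,3)$ and $(1,4)$. The graph is strongly connected, so no ordering of the vertices makes $L_B$ block triangular. Every cycle passes through vertex $1$, and the formation is bearing equivalent by Proposition 2.

**Example 2.** Sun et al. introduce LFF graphs as a class of acyclic graphs, although their three numbered conditions do not repeat this hypothesis. It cannot be dropped. Take five agents with edges $(i,1)$ for $i=2,3,4,5$, together with the cycle $(3,4),(4,5),(5,3)$. Conditions (i)–(iii) hold. Put

$$
y_1=y_2=0,\qquad y_i=p_i-p_1\quad(i=3,4,5).
$$

On every edge, $y_j-y_i$ is a multiple of $e_{ij}$, so $L_By=0$. A trivial motion that vanishes at two distinct points is zero, so $y\notin\mathcal T$. The formation is not bearing equivalent.

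## 6. Conclusion

Bearing equivalence of acyclic LFF formations follows from subtracting a trivial motion and taking one inner product. The argument needs no genericity, holds in every dimension $d\ge2$, and is unchanged when cycles through the leader are added. It does not characterize bearing equivalence for general graphs with cycles.
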